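\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathrsfs}

\theoremstyle{plain}
\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{rem}{Remark}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\Ap}{[\approx]}
\newcommand{\Cp}{[\circ^+]}
\newcommand{\Aw}{\mathscr{A}}
\newcommand{\AIL}{\mathbf{AIL}}

\title{A Short Completeness Proof in a Logic of Awareness:\\ The Amended System AIL with Infinitely Many Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Awareness-Based Indistinguishability Logic of Kubono and Tojo interprets explicit knowledge by a transitive closure of two equivalence relations, one of which is computed from the agent's awareness. We give a short, self-contained proof of its completeness theorem, with finite countermodels. The proof rests on one observation: in a suitable finite model, a set of worlds is closed under the relation of a modality $\Box$ exactly when it is described by a formula $\alpha$ for which $\alpha\to\Box\alpha$ is provable. A single case of the truth lemma then covers all three necessity operators. We add one axiom that is missing from the printed Hilbert system, and we take the set of atoms to be countably infinite. Two examples, each with two worlds, show that the theorem is false if either provision is dropped.
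\end{abstract}

\textit{Keywords}: Awareness logic, Completeness, Transitive closure, Finite model property.

\section{Introduction}

Logics of awareness separate what follows from an agent's information, her \textit{implicit} knowledge, from what she is in a position to use, her \textit{explicit} knowledge \cite{FH}. In the \textit{Awareness-Based Indistinguishability Logic} of Kubono and Tojo \cite{KT}, awareness also affects which worlds the agent can tell apart. Besides the usual relation $\sim_i$, agent $i$ has a relation $\approx_i$, which links two worlds when she is aware of the same atoms at both and those atoms have the same truth values. Explicit knowledge is evaluated along the transitive closure of the composition of the two relations.

The main theorem of \cite{KT} (Theorem 4) is the completeness of a Hilbert system $\AIL$.\footnote{All references to \cite{KT} are to the arXiv version of December 2025.} The argument there adapts the textbook proof for common knowledge \cite{DEL}. It defines a closure by nine clauses, verifies that the canonical relations are equivalence relations, and analyzes paths of maximal consistent sets, in nine lemmas altogether.

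This paper gives a simpler proof. Call a formula $\alpha$ \textit{stable} for a necessity operator $\Box$ if $\alpha\to\Box\alpha$ is provable. Syntactically, $\Box\psi$ is the weakest stable formula that implies $\psi$. Semantically, its truth set is the largest closed subset of the truth set of $\psi$. Hence it is enough to build a model whose closed sets are exactly those described by stable formulae. We obtain one by relating two worlds when no such set separates them. The relations are then equivalence relations by definition, and neither an existence lemma nor a lemma on paths is needed. The ingredients are classical, notably McKinsey's finite subalgebras \cite{McK} and Aumann's view of common knowledge \cite{Aum}. Our contribution is to combine them into a proof for this logic.

The theorem is false as printed, and we prove it with the following two provisions.
\begin{description}
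\item[One more axiom] We add the schema $A_i\psi\to\Ap_iA_i\psi$ and call the resulting system $\AIL^+$. The schema is valid, so every complete system must prove it, but it is not derivable from Table 3 of \cite{KT} (Example~\ref{ex:axiom}). The omission appears to be a slip: the text introducing that table names axioms $\mathrm{I[\approx]A}$ and $\mathrm{I[\approx]NA}$, whereas the table lists only $\mathrm{IA}$ and $\mathrm{INA}$.
\item[Infinitely many atoms] We read ``countable'' in \cite{KT} as ``countably infinite.'' With finitely many atoms, both $\AIL$ and $\AIL^+$ are incomplete (Example~\ref{ex:finite}).
\end{description}
The language and the models are unchanged, and the result covers every formula and any finite number of agents.

Section 2 recalls the logic. Section 3 presents the Hilbert system, its soundness, the two examples, and the completeness proof. Section 4 compares the proof with earlier ones and gives the sources of its ideas, and Section 5 concludes.

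\section{Awareness-Based Indistinguishability Logic}

We recall the syntax and semantics of \cite{KT} and restate the modal clauses in terms of closed sets.

\subsection{Language}

\begin{df}
Fix a non-empty countable set $\mathcal P$ of atoms and a non-empty finite set $\mathcal G$ of agents. With $p\in\mathcal P$ and $i\in\mathcal G$, the formulae are given by
\[
\psi::=p\mid\neg\psi\mid\psi\wedge\psi\mid A_i\psi\mid I_i\psi\mid E_i\psi\mid\Ap_i\psi\mid\Cp_i\psi .
\]
\end{df}

The connectives $\vee,\to,\leftrightarrow$ are abbreviations, and $At(\psi)$ is the set of atoms in $\psi$. The operators $A_i$, $I_i$, and $E_i$ express awareness, implicit knowledge, and explicit knowledge. A \textit{box} is any of the operators $I_i$, $\Ap_i$, $\Cp_i$. The boxes $I_i$ and $\Ap_i$ are called \textit{basic}.

\subsection{Semantics}

\begin{df}\label{df:model}
An epistemic model with awareness, or simply a model, is a tuple $M=\langle W,\{\sim_i,\Aw_i\}_{i\in\mathcal G},V\rangle$ with a non-empty set $W$, equivalence relations $\sim_i$ on $W$, functions $\Aw_i:W\to2^{\mathcal P}$ that are constant on each $\sim_i$-class, and a valuation $V:\mathcal P\to2^W$. Its A-equivalence relation $\approx_i$ holds between $w$ and $v$ iff
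\begin{itemize}
\item $\Aw_i(w)=\Aw_i(v)$, and
\item for every $p\in\Aw_i(w)$, $w\in V(p)$ iff $v\in V(p)$.
\end{itemize}
\end{df}

Each box $\Box$ has a relation $R_\Box$. For $I_i$ it is $\sim_i$, and for $\Ap_i$ it is $\approx_i$. For $\Cp_i$ it is the transitive closure of ${\sim_i}\circ{\approx_i}$, that is, of an $\approx_i$-step followed by a $\sim_i$-step.

\begin{df}\label{df:truth}
The truth set $\sem{\psi}$ of a formula in $M$ is defined as follows, where $\Box$ is any box:
\begin{align*}
\sem{p}&=V(p), & \sem{A_i\psi}&=\{w\mid At(\psi)\subseteq\Aw_i(w)\},\\
\sem{\neg\psi}&=W\setminus\sem{\psi}, & \sem{\Box\psi}&=\{w\mid v\in\sem{\psi}\text{ whenever }wR_\Box v\},\\
\sem{\psi\wedge\chi}&=\sem{\psi}\cap\sem{\chi}, & \sem{E_i\psi}&=\sem{A_i\psi}\cap\sem{\Cp_i\psi}.
\end{align*}
We say that $\psi$ is valid at $M$ if $\sem{\psi}=W$, and write $\vDash\psi$ if it is valid at every model.
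\end{df}

A set $X\subseteq W$ is \textit{$\Box$-closed} if $w\in X$ and $wR_\Box v$ imply $v\in X$. We need two facts about such sets.

\begin{lemma}\label{lem:closed}
In every model:
\begin{itemize}
\item[(a)] for every box $\Box$, $\sem{\Box\psi}$ is the largest $\Box$-closed subset of $\sem{\psi}$;
\item[(b)] a set is $\Cp_i$-closed iff it is both $I_i$-closed and $\Ap_i$-closed.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The set $\sem{\Box\psi}$ is contained in $\sem{\psi}$ because $R_\Box$ is reflexive, and is closed because $R_\Box$ is transitive. By the truth clause, it contains every closed subset of $\sem{\psi}$.

(b) Since $\sim_i$ and $\approx_i$ are reflexive, the relation of $\Cp_i$ contains both. Conversely, each of its pairs is joined by finitely many steps of these two relations.
\end{proof}

\section{Hilbert System $\AIL^+$}

Table~\ref{tab} lists the axioms and rules. Without $\mathrm{SA}$ (``same awareness''), it is Table 3 of \cite{KT}, with similar schemata grouped together.

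\begin{df}
$\AIL^+$ is the system of Table~\ref{tab}, and $\AIL$ is that system without $\mathrm{SA}$. We write $\vdash\psi$ if $\psi$ is a theorem of $\AIL^+$, and call $\psi$ consistent if $\nvdash\neg\psi$.
\end{df}

\begin{table}[ht]
\caption{The system $\AIL^+$.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|l|}
\hline
\multicolumn{2}{|c|}{Axiom schemata of $\AIL$}\\\hline
$\mathrm{TAUT}$ & all instances of propositional tautologies\\
$\mathrm{AO}$ & $A_i\psi\leftrightarrow A_iO\psi$, for $O\in\{\neg,A_j,I_j,\Ap_j,\Cp_j,E_j\}$\\
$\mathrm{AC}$ & $A_i(\psi\wedge\chi)\leftrightarrow A_i\psi\wedge A_i\chi$\\
$\mathrm{IA}$ & $A_i\psi\to I_iA_i\psi$\\
$\mathrm{INA}$ & $\neg A_i\psi\to I_i\neg A_i\psi$\\
$\mathrm{AA[\approx]}$ & $A_ip\wedge p\to\Ap_ip$, for $p\in\mathcal P$\\
$\mathrm K$ & $\Box(\psi\to\chi)\to(\Box\psi\to\Box\chi)$, for every box\\
$\mathrm T$ & $\Box\psi\to\psi$, for every basic box\\
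$\mathrm 5$ & $\neg\Box\psi\to\Box\neg\Box\psi$, for every basic box\\
$\mathrm{MIX}$ & $\Cp_i\psi\to\psi\wedge\Ap_iI_i\Cp_i\psi$\\
$\mathrm{IND}$ & $\Cp_i(\psi\to\Ap_iI_i\psi)\to(\psi\to\Cp_i\psi)$\\
$\mathrm{EA[\circ^+]}$ & $E_i\psi\leftrightarrow A_i\psi\wedge\Cp_i\psi$\\\hline
\multicolumn{2}{|c|}{Additional schema}\\\hline
$\mathrm{SA}$ & $A_i\psi\to\Ap_iA_i\psi$\\\hline
\multicolumn{2}{|c|}{Inference rules}\\\hline
$\mathrm{MP}$ & from $\psi$ and $\psi\to\chi$, infer $\chi$\\
$\mathrm G$ & from $\psi$, infer $\Box\psi$, for every box\\\hline
\end{tabular}
\end{table}

By $\mathrm K$ and $\mathrm G$, every box is \textit{monotone} (if $\vdash\psi\to\chi$, then $\vdash\Box\psi\to\Box\chi$) and distributes over conjunction. By $\mathrm T$ or $\mathrm{MIX}$, every box satisfies $\vdash\Box\psi\to\psi$. Induction on $\psi$, using $\mathrm{AO}$ and $\mathrm{AC}$, gives
\begin{equation}\label{eq:A}
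\vdash A_i\psi\leftrightarrow\bigwedge_{p\in At(\psi)}A_ip.
\end{equation}

\subsection{Soundness}

We prove soundness for a wider class of structures, so that it can also be used to show underivability.

\begin{df}\label{df:quasi}
A quasi-model is a model together with equivalence relations $\approx_i$, which take the place of the A-equivalence relations in Definition~\ref{df:truth} and need only satisfy this condition: if $w\approx_iv$, $p\in\Aw_i(w)$, and $w\in V(p)$, then $v\in V(p)$.
\end{df}

A model with its own A-equivalence relations is a quasi-model, and Lemma~\ref{lem:closed} holds for quasi-models with the same proof.

\begin{thm}\label{thm:sound}
The theorems of $\AIL$ are valid at every quasi-model. Those of $\AIL^+$ are valid at every quasi-model in which each $\Aw_i$ is constant on $\approx_i$-classes. In particular, $\vdash\psi$ implies $\vDash\psi$.
\end{thm}
\begin{proof}
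The rules preserve validity at a quasi-model, and $\mathrm{TAUT}$, $\mathrm K$, $\mathrm T$, and $\mathrm 5$ hold as in ordinary Kripke semantics. We check the remaining axioms.
\begin{itemize}
\item In $\mathrm{AO}$ and $\mathrm{AC}$, both sides require awareness of the same atoms. The axiom $\mathrm{EA[\circ^+]}$ is the truth clause for $E_i$, and $\mathrm{AA[\approx]}$ is the condition in Definition~\ref{df:quasi}.
\item $\mathrm{IA}$ and $\mathrm{INA}$ hold because $\Aw_i$ is constant on $\sim_i$-classes. Likewise, $\mathrm{SA}$ holds if $\Aw_i$ is constant on $\approx_i$-classes.
\item $\mathrm{MIX}$ holds because, by Lemma~\ref{lem:closed}, $\sem{\Cp_i\psi}$ is a subset of $\sem{\psi}$ closed under $\approx_i$ and $\sim_i$.
\item For $\mathrm{IND}$, let $\psi$ and $\Cp_i(\psi\to\Ap_iI_i\psi)$ hold at $w_0$, and let $w_0,\dots,w_n$ be a chain of $({\sim_i}\circ{\approx_i})$-steps. Then $\psi\to\Ap_iI_i\psi$ holds at every $w_k$, so $\psi$ passes from each world of the chain to the next. Thus $\Cp_i\psi$ holds at $w_0$.\qedhere
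\end{itemize}
\end{proof}

\subsection{Two Examples}

These examples justify the two provisions of Section 1. The completeness proof does not depend on them. Both use a quasi-model with $W=\{w,v\}$ in which all agents have the same relations and awareness function.

\begin{exa}[$\AIL$ is incomplete]\label{ex:axiom}
The formula $A_ip\to\Ap_iA_ip$ is valid by the first condition on A-equivalence in Definition~\ref{df:model}. Now let $\sim_i$ be the identity, let $\approx_i$ be the universal relation, and make every atom true at both worlds. Put $\Aw_i(w)=\{p\}$ and $\Aw_i(v)=\emptyset$. This is a quasi-model, and the formula fails at $w$. By Theorem~\ref{thm:sound}, it is not a theorem of $\AIL$.
\end{exa}

\begin{exa}[$\AIL^+$ is incomplete for finite $\mathcal P$]\label{ex:finite}
Let $\mathcal P$ be finite, take $p\in\mathcal P$, and consider
\[
\Bigl(\Ap_ip\wedge\bigwedge_{q\in\mathcal P}\neg A_iq\Bigr)\to I_ip.
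\]
In a model, if the awareness set of $i$ is empty at a world, then it is empty throughout the $\sim_i$-class of that world, so this class lies within one $\approx_i$-class. Hence the formula is valid. Now let $\sim_i$ be the universal relation and $\approx_i$ the identity, let all awareness sets be empty, and make every atom true only at $w$. The formula fails at $w$ in this quasi-model. By Theorem~\ref{thm:sound}, it is not a theorem of $\AIL^+$.
\end{exa}

\subsection{Completeness}

From here on, $\mathcal P$ is countably infinite. We begin with the syntactic counterpart of a closed set.

\begin{df}
For a box $\Box$, a formula $\alpha$ is $\Box$-stable if $\vdash\alpha\to\Box\alpha$.
\end{df}

Theorems are stable by $\mathrm G$. By monotonicity, a formula provably equivalent to a stable formula is stable.

\begin{lemma}\label{lem:stable}
Stable formulae have the following properties.
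\begin{itemize}
\item[(a)] If $\Box$ is basic and $\alpha,\beta$ are $\Box$-stable, then so are $\neg\alpha$ and $\alpha\wedge\beta$.
\item[(b)] A formula is $\Cp_i$-stable iff it is both $I_i$-stable and $\Ap_i$-stable.
\item[(c)] For every box $\Box$ and formula $\psi$, $\Box\psi$ is $\Box$-stable.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By $\mathrm T$ and the stability of $\alpha$, the formula $\neg\alpha$ is provably equivalent to $\neg\Box\alpha$, which is stable by $\mathrm 5$. The conjunction is stable because $\Box$ distributes over $\wedge$.

(b) For a formula $\alpha$, we show that each side is equivalent to
\begin{equation}\label{eq:step}
\vdash\alpha\to\Ap_iI_i\alpha.
\end{equation}
If $\alpha$ is $\Cp_i$-stable, then $\vdash\alpha\to\Ap_iI_i\Cp_i\alpha$ by $\mathrm{MIX}$, and \eqref{eq:step} follows from $\vdash\Cp_i\alpha\to\alpha$ by monotonicity. Conversely, \eqref{eq:step} gives $\vdash\alpha\to\Cp_i\alpha$ by $\mathrm G$ and $\mathrm{IND}$.

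If $\alpha$ is stable for both basic boxes, then $\vdash\alpha\to\Ap_i\alpha$ and, by monotonicity, $\vdash\Ap_i\alpha\to\Ap_iI_i\alpha$. This gives \eqref{eq:step}. Conversely, $\mathrm T$ and monotonicity let us delete either box from \eqref{eq:step}.

(c) For a basic box, $\neg\Box\psi$ is stable by $\mathrm 5$, so $\Box\psi$ is stable by (a). The formula $\alpha=\Cp_i\psi$ satisfies \eqref{eq:step} by $\mathrm{MIX}$.
\end{proof}

Fix a formula $\varphi$ with $\nvdash\varphi$. The worlds of its countermodel are defined as follows.

\begin{df}
Let $\Sigma$ consist of the subformulae of $\varphi$, the formulae $A_ip$ with $i\in\mathcal G$ and $p\in At(\varphi)$, and $\Cp_i\psi$ for each subformula $E_i\psi$ of $\varphi$. List it as $\sigma_1,\dots,\sigma_m$. A description is a conjunction $\tau_1\wedge\dots\wedge\tau_m$ in which each $\tau_k$ is $\sigma_k$ or $\neg\sigma_k$. Let $W$ be the set of consistent descriptions and $B$ the set of Boolean combinations of members of $\Sigma$. For $\alpha\in B$, put
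\[
|\alpha|=\{w\in W\mid\ \vdash w\to\alpha\}.
\]
\end{df}

The set $\Sigma$ is closed under subformulae, and $W$ is finite. The next lemma uses only propositional reasoning.

\begin{lemma}\label{lem:prop}
For all $\alpha,\beta\in B$:
\begin{itemize}
\item[(a)] $|\neg\alpha|=W\setminus|\alpha|$ and $|\alpha\wedge\beta|=|\alpha|\cap|\beta|$;
\item[(b)] $|\alpha|=W$ iff $\vdash\alpha$; consequently, $|\alpha|\subseteq|\beta|$ iff $\vdash\alpha\to\beta$.
\end{itemize}
\end{lemma}
\begin{proof}
Every description provably implies $\alpha$ or $\neg\alpha$, and a consistent one does not imply both. This gives the first equation, and the second is immediate. If $|\alpha|=W$, then every description provably implies $\alpha$, the inconsistent ones trivially. The disjunction of all descriptions is a tautology, so $\vdash\alpha$. The converse is immediate. For the last claim, apply this to $\alpha\to\beta$ and use (a).
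\end{proof}

In particular, $|\varphi|\neq W$, so $W$ is non-empty.

Call a set $X\subseteq W$ \textit{$\Box$-stable} if $X=|\alpha|$ for some $\Box$-stable $\alpha\in B$. By Lemma~\ref{lem:prop}(b), any two formulae of $B$ that define $X$ are provably equivalent, so the choice of $\alpha$ does not matter. Lemma~\ref{lem:stable}(b) therefore holds for sets as well. For a basic box, Lemma~\ref{lem:stable}(a) shows that the stable sets, which include $W$, are closed under complements, intersections, and unions.

We now define the model. Since $\approx_i$ is determined by awareness and the valuation, we cannot choose it directly. Instead, we name sets of worlds by unused atoms and make agent $i$ aware of the names of the $\Ap_i$-stable sets.

\begin{df}\label{df:canon}
For a basic box $\Box$, write $w\equiv_\Box v$ if $w$ and $v$ belong to the same $\Box$-stable sets. Choose distinct atoms $q_X\notin At(\varphi)$, one for each $X\subseteq W$. The canonical model is $M^*=\langle W,\{\sim_i,\Aw_i\}_{i\in\mathcal G},V\rangle$, where:
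\begin{itemize}
\item $\sim_i$ is $\equiv_{I_i}$;
\item $\Aw_i(w)=\{p\in At(\varphi)\mid w\in|A_ip|\}\cup\{q_X\mid X\text{ is $\Ap_i$-stable}\}$;
\item $V(p)=|p|$ for $p\in At(\varphi)$, $V(q_X)=X$, and $V(r)=\emptyset$ for every other atom $r$.
\end{itemize}
\end{df}

The choice of the $q_X$ is our only use of the infinitude of $\mathcal P$, and the next lemma contains our only use of $\mathrm{SA}$.

\begin{lemma}\label{lem:model}
$M^*$ is a model, and its A-equivalence relation $\approx_i$ is $\equiv_{\Ap_i}$.
\end{lemma}
\begin{proof}
By definition, $\sim_i$ is an equivalence relation. Each $|A_ip|$ is $I_i$-stable by $\mathrm{IA}$, so $\Aw_i$ is constant on $\sim_i$-classes.

If $w\approx_iv$, then $w$ and $v$ agree on $q_X$ for every $\Ap_i$-stable $X$, which says that $w\equiv_{\Ap_i}v$. Conversely, let $w\equiv_{\Ap_i}v$. Then $w$ and $v$ agree on those atoms $q_X$. For $p\in At(\varphi)$, the set $|A_ip|$ is $\Ap_i$-stable by $\mathrm{SA}$, so $\Aw_i(w)=\Aw_i(v)$. The set $|A_ip\wedge p|$ is $\Ap_i$-stable by $\mathrm{SA}$ and $\mathrm{AA[\approx]}$, so $w$ and $v$ agree on $p$ whenever $p$ is in this common awareness set. Hence $w\approx_iv$.
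\end{proof}

The following lemma is the central step.

\begin{lemma}\label{lem:key}
For every box $\Box$, a subset of $W$ is $\Box$-closed in $M^*$ iff it is $\Box$-stable.
\end{lemma}
\begin{proof}
Let $\Box$ be basic. Then $R_\Box$ is $\equiv_\Box$, by Definition~\ref{df:canon} and Lemma~\ref{lem:model}, so stable sets are closed. Since complements of stable sets are stable, the $\equiv_\Box$-class of $w$ is the intersection of the stable sets containing $w$. As $W$ is finite, each class is stable, and so is each closed set, being a union of classes.

For $\Cp_i$, a set is closed iff it is closed for both $I_i$ and $\Ap_i$ (Lemma~\ref{lem:closed}(b)), and it is stable iff it is stable for both (Lemma~\ref{lem:stable}(b)). The claim thus follows from the basic case.
\end{proof}

In the truth lemma, the three kinds of boxes can now be treated together.

\begin{lemma}\label{lem:truth}
In $M^*$, $\sem{\sigma}=|\sigma|$ for every $\sigma\in\Sigma$.
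\end{lemma}
\begin{proof}
We use induction on $\sigma$. Atoms are covered by the definition of $V$, and the Boolean connectives by Lemma~\ref{lem:prop}(a).
\begin{itemize}
\item Let $\sigma=\Box\psi$. The set $|\Box\psi|$ is $\Box$-stable by Lemma~\ref{lem:stable}(c), and it is contained in $|\psi|$ because $\vdash\Box\psi\to\psi$. Suppose that $\alpha\in B$ is $\Box$-stable and $|\alpha|\subseteq|\psi|$. Then $\vdash\alpha\to\psi$ by Lemma~\ref{lem:prop}(b), so $\vdash\Box\alpha\to\Box\psi$, and hence $\vdash\alpha\to\Box\psi$. Thus $|\Box\psi|$ is the largest $\Box$-stable subset of $|\psi|$. By Lemma~\ref{lem:key} and the induction hypothesis, it is the largest $\Box$-closed subset of $\sem{\psi}$, which is $\sem{\Box\psi}$ by Lemma~\ref{lem:closed}(a).
\item Let $\sigma=A_i\psi$. Since $At(\psi)\subseteq At(\varphi)$, the definition of $\Aw_i$ gives $\sem{A_i\psi}=\bigcap_{p\in At(\psi)}|A_ip|$. This is $|A_i\psi|$ by \eqref{eq:A}.
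\item Let $\sigma=E_i\psi$. Then $\Cp_i\psi\in\Sigma$, and the first case applies to it, since that case uses the induction hypothesis only for $\psi$. Hence $\sem{E_i\psi}=|\Cp_i\psi|\cap\bigcap_{p\in At(\psi)}|A_ip|$. This is $|E_i\psi|$ by $\mathrm{EA[\circ^+]}$ and \eqref{eq:A}.\qedhere
\end{itemize}
\end{proof}

Completeness follows at once.

\begin{thm}\label{thm:complete}
Let $\mathcal P$ be countably infinite. For every formula $\varphi$, if $\vDash\varphi$, then $\varphi$ is a theorem of $\AIL^+$. Moreover, a non-theorem with $n$ subformulae fails in a model with at most $2^{(|\mathcal G|+1)n}$ worlds.
\end{thm}
\begin{proof}
If $\nvdash\varphi$, then $M^*$ is a model by Lemma~\ref{lem:model}, and $\sem{\varphi}=|\varphi|\neq W$ by Lemmas~\ref{lem:truth} and~\ref{lem:prop}(b). Each subformula contributes itself and at most $|\mathcal G|$ further formulae to $\Sigma$, which gives the bound.
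\end{proof}

\begin{rem}
The same proof identifies what the printed system does axiomatize: the theorems of $\AIL$ are exactly the formulae valid at all quasi-models. One direction is Theorem~\ref{thm:sound}. For the other, read $\vdash$ as provability in $\AIL$, add $\Ap_ip$ to $\Sigma$ for $i\in\mathcal G$ and $p\in At(\varphi)$, omit the atoms $q_X$, and take $\equiv_{\Ap_i}$ as the relation $\approx_i$. As before, $\mathrm{IA}$ makes $\Aw_i$ constant on $\sim_i$-classes. The condition of Definition~\ref{df:quasi} holds because $|A_ip\wedge p|\subseteq|\Ap_ip|\subseteq|p|$ and the middle set is $\Ap_i$-stable. Lemmas~\ref{lem:key} and~\ref{lem:truth} then go through unchanged.
\end{rem}

\section{Related Work}

\paragraph*{Completeness for awareness-indistinguishability}
The closest argument is that of \cite[Section 5.2]{KT}. It follows Kubono, Racharak, and Tojo \cite{KRT}; see also \cite{Kub}. In those two earlier logics, awareness does not vary between worlds, and the axiom $\mathrm{KA}$ of \cite{KRT} implies the counterpart of $\mathrm{SA}$.

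In \cite{KT}, the canonical relation of a basic box links $\Gamma$ to $\Delta$ when $\{\psi\mid\Box\psi\in\Gamma\}\subseteq\Delta$. Iterated boxes are put into the closure to make this an equivalence relation, and unfoldings of $\Cp_i$ are put in to support two lemmas leading to a characterization by paths (Lemmas 10 and 11 there). The basic boxes then need a separate argument in the truth lemma. We avoid these steps because stability refers to provability in the whole system: $\Box\alpha$ need not belong to $\Sigma$ for $\alpha$ to be stable.

Our Lemma~\ref{lem:model} also closes a gap. The proof of Lemma 8 in \cite{KT} shows that the canonical relation preserves the truth values of aware atoms, but not that it equals the A-equivalence relation. The two can differ. The closure of $\Ap_ip$ contains no awareness formula, so all its canonical awareness sets are empty and A-equivalence is universal. Yet a world containing $\Ap_ip$ is not canonically related to one containing $\neg p$.

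\paragraph*{Transitive closure}
Using finite consistent descriptions as worlds, and applying the induction axiom to a formula that describes a closed set of them, are ideas from the proofs of Kozen and Parikh for dynamic logic \cite{KP} and of Halpern and Moses for common knowledge \cite{HM}. We keep both. Kikot, Shapirovsky, and Zolin \cite{KSZ} prove a general completeness theorem for transitive closure modalities by definable filtration. Their setting is that of normal modal logics with primitive relations, so it leaves open the realization of $\approx_i$ by awareness. Our argument is more special than theirs, since Lemma~\ref{lem:stable}(a) uses the axiom $\mathrm 5$. In return, it needs neither an infinite canonical model nor a filtration of one.

\paragraph*{Fixed points and evident events}
Restricting a modal operator to a finite Boolean algebra by keeping its fixed elements is the method of McKinsey \cite{McK}. Halmos \cite{Hal} described an $\mathbf{S5}$ operator by the Boolean subalgebra of its fixed elements. Lemma~\ref{lem:closed} is the familiar account of knowledge and common knowledge by partitions and evident events \cite{Aum,MS}; see \cite{Fuk} for the representation of knowledge by such collections of events. Stable formulae are the proof-theoretic version of these notions.

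\paragraph*{Observable atoms}
Van Benthem, van Eijck, Gattinger, and Su \cite{BEGS} represent finite $\mathbf{S5}$ models by adding new atoms that encode each agent's partition and letting her observe them. The atoms $q_X$ are an application of this device, with awareness in the role of observation.

\section{Conclusion}

We proved that $\AIL^+$, the system of Kubono and Tojo with the schema $\mathrm{SA}$ added, is sound and, over countably infinitely many atoms, complete with finite countermodels (Theorems~\ref{thm:sound} and~\ref{thm:complete}). Neither provision can be dropped (Examples~\ref{ex:axiom} and~\ref{ex:finite}). The proof reduces the truth lemma to the coincidence of closed sets and stable sets.

Two directions are not treated here.
\begin{description}
\item[Finite vocabularies] With finitely many atoms, a single formula can name an $\approx_i$-class. A complete system must then derive further principles, such as the formula of Example~\ref{ex:finite}.
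\item[Group operators] Kubono and Tojo propose adding common knowledge for agents with limited awareness. For an operator interpreted by the least equivalence relation containing several of the $\sim_i$ and $\approx_i$, the natural starting point is an analogue of Lemma~\ref{lem:stable}.
\end{description}

\end{document}
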